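\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\prox{\mathsf{prox}}
\def\dist{\mathsf{dist}}
\def\T{\mathsf{T}}
\def\x{\bm{x}} \def\y{\bm{y}} \def\z{\bm{z}} \def\w{\bm{w}}
\def\s{\bm{s}} \def\p{\bm{p}} \def\e{\bm{e}}
\def\uu{\bm{u}} \def\vv{\bm{v}} \def\bb{\bm{b}} \def\cc{\bm{c}}
\def\rr{\bm{r}} \def\av{\bm{a}}
\def\A{\bm{A}} \def\D{\bm{D}} \def\W{\bm{W}} \def\I{\bm{I}}
\def\Z{\bm{Z}} \def\Hm{\bm{H}} \def\Pm{\bm{P}}
\def\Sc{\mathcal{S}} \def\Rc{\mathcal{R}}
\def\hh{\widehat{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Total Variation Reconstruction with the\\ Closed-Form Approximate Proximal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal algorithms for total variation (TV) reconstruction can avoid both sub-iterations and a stored dual field by using a closed-form shrinkage in place of the TV proximal operator. The price is a bias that disappears only as the step size tends to zero. We remove this bias at a fixed step size. If the sum of the previous outputs of the shrinkage is added to its input and subtracted from its output, the approximation errors telescope. With this change alone, the proximal gradient method and ADMM converge to an exact TV-regularized least-squares solution, for anisotropic and isotropic TV and every forward operator. One further closed-form step extends convergence to general convex data terms. It also gives linear convergence for anisotropic TV with piecewise linear-quadratic data terms, without any rank, uniqueness, or strict complementarity assumption. The algorithms carry only two images between iterations. The theory also covers cycle spinning and the proximal average of any number of norms, with the same two images of memory.
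\end{abstract}

\section{Introduction}

An imaging system records measurements $\y=\A\x+\e$ of an unknown image $\x\in\R^n$, where $\A\in\R^{m\times n}$ is the forward operator and $\e$ is noise. A standard reconstruction is
\begin{equation}\label{eq:problem}
\x^*\in\arg\min_{\x\in\R^n} f(\x),\qquad f(\x)=g(\x)+\lambda h(\x),
\end{equation}
where $\lambda>0$ and $g$ is a data term such as $\frac12\|\A\x-\y\|^2$. For piecewise constant objects, the usual regularizer $h$ is total variation (TV)~\cite{ROF}. Its anisotropic and isotropic forms for a $d$-dimensional image are
\[
h^{\rm a}(\x)=\sum_{i=1}^n\|[\D\x]_i\|_1,\qquad h^{\rm i}(\x)=\sum_{i=1}^n\|[\D\x]_i\|_2,
\]
where $[\D\x]_i\in\R^d$ collects the periodic finite differences at pixel $i$. Norms without a subscript are Euclidean.

The proximal gradient method (PGM) and the alternating direction method of multipliers (ADMM)~\cite{Boyd} access $h$ through
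\[
\prox_{\tau h}(\z)=\arg\min_{\x}\Big\{\tfrac12\|\x-\z\|^2+\tau h(\x)\Big\},
\]
where $\tau=\gamma\lambda$ and $\gamma$ is the step size. For TV this operator is normally computed by an inner iteration on a dual field with $nd$ entries~\cite{BT}. A cheaper option is to replace it by a single shrinkage $\Sc_\tau$ of redundant Haar coefficients~\cite{KBU,K17,K16}.

Chandler, Shoushtari, Wohlberg, and Kamilov~\cite{CSWK} showed that $\Sc_\tau$ is the proximal operator of a convex function and that its error is $O(\tau)$. Algorithms that use it therefore converge, but in general not to a solution of~\eqref{eq:problem}, and accuracy has to be bought with small steps. In their denoising experiments, lowering $\gamma$ from $10^{-1}$ to $10^{-3}$ gains about two digits in the cost and turns a speed-up into a slowdown.

We show that this trade-off can be avoided. We replace the call $\Sc_\tau(\z^k)$ by
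\begin{equation}\label{eq:shift}
\w^k=\Sc_\tau(\z^k+\uu^{k-1})-\uu^{k-1},\qquad \uu^k=\uu^{k-1}+\w^k,
\end{equation}
and keep $\tau$ fixed. The image $\uu^k$ typically diverges, while its increments converge to the exact reconstruction. Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item We prove that the total error of any number of calls of the form~\eqref{eq:shift} obeys the bound for a single call. For least-squares data, PGM and ADMM then converge to an exact solution of~\eqref{eq:problem}, for both forms of TV and every $\A$. For anisotropic TV the rate is linear when $\A$ is injective, and for almost every $\A$ of any shape.
\item We add a closed-form correction that needs no further state. The iterates then converge for general convex data terms. For anisotropic TV they converge linearly for piecewise linear-quadratic data terms, including least squares with an arbitrary $\A$. This is our main result. It holds also for cycle spinning and for sums of arbitrarily many norms, with a linear rate when the norms are polyhedral.
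\end{enumerate}

\section{Related Work}

The operator $\Sc_\tau$ is an instance of cycle spinning~\cite{CD} and is closely related to the proximal average~\cite{Yu}. The function of which it is the proximal operator is a proximal composition~\cite{Combettes}, and the uniform approximation bound that we use for it is of the type given in~\cite{Yu}. General theories of inexact proximal operators give exact solutions when the errors decay~\cite{SLB}, and approximate solutions when they do not~\cite{LV}.

Several exact methods avoid storing a dual field. Proximal averaging or smoothing with a vanishing parameter achieves the rate $O(1/k)$~\cite{Shen,TD}, and aggregate subgradient methods also use only a few vectors~\cite{Kiwiel}. Homotopy smoothing is linearly convergent for sharp objectives, but its guarantee is sublinear under quadratic growth~\cite{Xu}. The method of~\cite{DJ} converges locally at a nearly linear rate under a smooth substructure assumption. We know of no earlier fixed-step method that converges linearly on the whole class in Proposition~\ref{prop:main}(b) with memory independent of the number of terms in the regularizer.

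Primal-dual methods~\cite{CP,LoV} and warm-started inner iterations~\cite{Kowalski} are exact at a fixed step size, and ADMM is linearly convergent on piecewise linear-quadratic problems~\cite{YH}. Applied without inner loops, these methods store a dual variable for every term. Ryu~\cite{Ryu} for $N=3$, and Malitsky and Tam~\cite{MT} in general, proved that a fixed-point splitting for $N$ monotone operators that uses each resolvent once must store $N-1$ vectors. Our methods store two. There is no conflict, because our regularizers are positively homogeneous and our solutions are not encoded by fixed points.

Our construction draws on three known ideas. First, the increments of an averaged iteration converge even when it has no fixed point~\cite{Pazy,BBR}; see~\cite{HS} for gradient descent on functions that are unbounded below. This already implies the denoising identity~\eqref{eq:limit}, but it does not apply directly to a general inverse problem. Second, accumulating iterates before a nonlinearity is the principle of dual averaging~\cite{Nesterov} and of linearized Bregman iteration~\cite{Yin}. It was used to store large variables implicitly in~\cite{Assadi}. Third, our correction is one damped Frank--Wolfe step~\cite{FW}.

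\section{Removing the Approximation Bias}

\subsection{Method}

We work in a setting that contains TV. Let $\W$ satisfy $\W^\T\W=\I$, and let $\bar h$ be the support function of a nonempty compact convex set $B$. Define
\begin{equation}\label{eq:S}
h(\x)=\bar h(\W\x),\qquad
\Sc_\tau(\z)=\W^\T\prox_{\tau\bar h}(\W\z)=\z-\W^\T\Pi_{\tau B}(\W\z),\qquad
\rho=\max_{\p\in B}\|\p\|,
\end{equation}
where $\Pi$ denotes Euclidean projection. We call the regularizer \emph{polyhedral} if $B$ is a polytope.

For TV, $\W$ stacks the two-point sums and differences along each axis, scaled by $1/(2\sqrt d)$. The function $\bar h$ is $2\sqrt d$ times the appropriate norm of the difference coefficients. This gives the operator studied in~\cite{CSWK},
\begin{equation}\label{eq:STV}
\Sc_\tau(\z)=\z-\tau\D^\T\Pi\Big(\frac{\D\z}{4d\tau}\Big).
\end{equation}
In the anisotropic case, $\Pi$ projects at each pixel onto $[-1,1]^d$, the regularizer is polyhedral, and $\rho^2=4nd^2$. In the isotropic case, it projects onto the unit ball and $\rho^2=4nd$.

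Cycle spinning is the polyhedral case in which $\W$ is an undecimated wavelet transform and $\bar h$ is a weighted $\ell_1$ norm. For a sum of seminorms $h=h_1+\dots+h_N$, take $\W=N^{-1/2}[\I\ \cdots\ \I]^\T$ and $\bar h(\z_1,\dots,\z_N)=\sqrt N\sum_i h_i(\z_i)$. Then $\Sc_\tau=\frac1N\sum_i\prox_{N\tau h_i}$ is the averaged operator of~\cite{Yu}.

We define the \emph{shifted operator} $(\x,\s,\uu^+)=\Rc_\tau(\z,\uu)$ by
\begin{equation}\label{eq:R}
\uu^+=\Sc_\tau(\z+\uu),\qquad \w=\uu^+-\uu,\qquad \s=\z-\w,\qquad \x=\w-t\cc .
\end{equation}
In the \emph{plain} variant $t=0$, so that $\x=\w$ as in~\eqref{eq:shift}. In the \emph{corrected} variant,
\begin{equation}\label{eq:corr}
\cc=\tau\bm\xi-\s\quad\text{for any }\bm\xi\in\partial h(\w),\qquad
t=\frac12\min\Big\{1,\frac{\ip{\cc}{\w}}{\|\cc\|^2}\Big\},
\end{equation}
with $t=0$ if $\cc=\bm0$. For anisotropic TV one can take $\bm\xi=\D^\T\mathrm{sgn}(\D\w)$. For isotropic TV the sign is replaced by pixelwise normalization. Both variants cost $O(nd)$ operations and introduce no tuning parameter.

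\begin{figure}[t]
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]
\caption{PGM with $\Rc_\tau$}\label{alg:pgm}
\begin{algorithmic}[1]
\REQUIRE $\x^0,\uu^0\in\R^n$, $0<\gamma<2/L$
\FOR{$k=1,2,\dots$}
\STATE $\z^k=\x^{k-1}-\gamma\nabla g(\x^{k-1})$
\STATE $(\x^k,\s^k,\uu^k)=\Rc_{\gamma\lambda}(\z^k,\uu^{k-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]
\caption{ADMM with $\Rc_\tau$}\label{alg:admm}
\begin{algorithmic}[1]
\REQUIRE $\x^0,\s^0,\uu^0\in\R^n$, $\gamma>0$
\FOR{$k=1,2,\dots$}
\STATE $\z^k=\prox_{\gamma g}(\x^{k-1}-\s^{k-1})+\s^{k-1}$
\STATE $(\x^k,\s^k,\uu^k)=\Rc_{\gamma\lambda}(\z^k,\uu^{k-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}
\end{minipage}
\end{figure}

Algorithms~\ref{alg:pgm} and~\ref{alg:admm} are PGM and scaled ADMM with $\Rc_\tau$ in place of the proximal operator. In both, the pair $(\z^{k+1},\uu^k)$ is computed from $(\z^k,\uu^{k-1})$ alone. Thus two images are carried between iterations, however redundant $\W$ is.

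\subsection{Theoretical Analysis}

Throughout, $g$ is proper, closed, and convex, $f$ has a minimizer, and $\tau=\gamma\lambda$ is fixed. For Algorithm~\ref{alg:pgm} we also assume that $\nabla g$ exists and is $L$-Lipschitz. The initial state is arbitrary unless specified. All proofs are in Section~\ref{sec:appendix}.

The first result concerns the operator alone and explains the mechanism.

\begin{proposition}\label{prop:tele}
Let $\uu^0=\bm0$ and apply~\eqref{eq:shift} to any inputs $\z^1,\dots,\z^k$. For every $\x\in\R^n$,
\[
\sum_{j=1}^k\ip{\z^j-\w^j}{\x-\w^j}\le k\tau\Big[h(\x)-h\Big(\frac1k\sum_{j=1}^k\w^j\Big)\Big]+\frac{\tau^2\rho^2}{2}.
\]
\end{proposition}

The exact proximal operator satisfies this inequality without the last term. For $k=1$ it is, up to a constant factor, the $\epsilon$-subdifferential estimate of~\cite[Proposition~3(b)]{CSWK}. Without the shift, that estimate charges the error once per call. With the shift it is charged once in total, which gives a rate with no error floor.

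\begin{proposition}\label{prop:mean}
Consider either variant with $\uu^0=\bm0$. For Algorithm~\ref{alg:pgm}, let $\gamma\le1/L$ and $\bar\x^k=\uu^k/k$. For Algorithm~\ref{alg:admm}, let $\s^0=\bm0$ and $\bar\x^k=(\uu^k+\s^k)/k$. Then, for every minimizer $\x^*$,
\[
f(\bar\x^k)-f(\x^*)\le\frac{\|\x^0-\x^*\|^2+\gamma^2\lambda^2\rho^2}{2\gamma k}.
\]
\end{proposition}

This is the order known for vanishing parameters~\cite{Shen,TD}, and for a good reason. Homogeneity gives $\Sc_\tau(k\z)=k\Sc_{\tau/k}(\z)$, so the mean $\uu^k/k$ is the output of a shrinkage with parameter $\tau/k$. It generally has a bias of order $1/k$ or larger. The increment $\uu^k-\uu^{k-1}$ is a Richardson extrapolation of these means and can be far more accurate. Our main result concerns the iterates themselves.

Recall that $g$ is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

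\begin{proposition}[Main result]\label{prop:main}
Consider the corrected variant of either algorithm.
\begin{enumerate}[label=(\alph*)]
\item The sequence $\x^k$ converges to a minimizer $\x^*$ of $f$.
\item Suppose that the regularizer is polyhedral. Suppose also that $g$ is PLQ, or that $g(\x)=\ell(\A\x)$ for a strongly convex $\ell$ with Lipschitz gradient. Then there are $C>0$ and $\eta\in(0,1)$ such that $\|\x^k-\x^*\|\le C\eta^k$ for all $k$.
\end{enumerate}
\end{proposition}

Part~(b) makes no assumption on $\A$ and allows nonunique and degenerate solutions. It covers anisotropic TV and cycle spinning in sparse-view tomography, undersampled MRI, and inpainting. With Algorithm~\ref{alg:admm} it also covers $\ell_1$ data terms, box constraints, and the constraint $\A\x=\y$.

Affine offsets in the regularizer are allowed as well. To minimize $g(\x)+\sum_{i=1}^N|\ip{\av_i}{\x}-\beta_i|$ with $g$ PLQ, append a scalar variable $\zeta$, use the seminorms $|\ip{\av_i}{\x}-\beta_i\zeta|$, and add the constraint $\zeta=1$ to $g$. The corrected Algorithm~\ref{alg:admm} then converges linearly with a state of $2(n+1)$ numbers, for every $N$.

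The last result shows that, for least squares, $\Sc_\tau$ alone suffices for exact reconstruction.

\begin{proposition}\label{prop:plain}
Consider the plain variant of either algorithm with $g(\x)=\frac12\|\A\x-\y\|^2$.
\begin{enumerate}[label=(\alph*)]
\item If $h(\x)=\sum_i\|\Hm_i\x\|_2$ for finitely many matrices $\Hm_i$, then $\x^k$ converges to a minimizer of $f$. In particular, this holds for both forms of TV and every $\A$.
\item For anisotropic TV, the convergence is linear if $\A$ is injective. Moreover, for each $m\ge1$ and almost every $\A\in\R^{m\times n}$, it is linear for all $\y$, $\lambda$, and admissible $\gamma$.
\end{enumerate}
\end{proposition}

Taking $\A=\I$ and $\gamma=1$ in Algorithm~\ref{alg:pgm} expresses the exact TV proximal operator through its approximation with the same parameter:
\begin{equation}\label{eq:limit}
\prox_{\tau h}(\z)=\lim_{k\to\infty}(\uu^k-\uu^{k-1}),\qquad \uu^k=\Sc_\tau(\uu^{k-1}+\z).
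\end{equation}

\section{Analytical Validation}

We illustrate the results, and their limits, on examples that can be solved by hand. Take $d=2$, even side lengths, and $\lambda=1$. Write $(x_1,x_2)$ for the image with pixel values $x_1(-1)^i+x_2(-1)^j$. By~\eqref{eq:STV}, this plane of images is invariant under $\Sc_\tau$, and in these coordinates
\[
\Sc_\tau(\x)=\x-2\tau\,\Pi\big(\x/(4\tau)\big),\qquad \prox_{\tau h}(\x)=\x-2\tau\,\Pi\big(\x/(2\tau)\big).
\]
Here $\Pi$ projects onto $[-1,1]^2$ for anisotropic TV and onto the unit disc for isotropic TV.

\subsection{Image Denoising}

For anisotropic TV and $\y=(1,6)$, the solution is $(0,4)$. Run unshifted PGM with $\Sc_{\gamma_k}$ from $\x^0=\y$, using any steps $\gamma_k\in(0,1)$. Then
\[
x_1^k\ge\frac{\gamma_k}{2},\qquad x_2^k-4=2\prod_{j\le k}(1-\gamma_j).
\]
The second coordinate converges to $4$ only if $\sum_k\gamma_k=\infty$, and then the errors in the first are not summable. Hence no such schedule converges linearly. The plain Algorithm~\ref{alg:pgm} converges linearly for every fixed $\gamma\in(0,2)$. For $\gamma=1$ and $\uu^0=\bm0$ its iterates are $\x^k=(2^{-k},4)$.

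For isotropic TV, take $\y=(0,6)$, $\gamma=1$, and $\uu^0=(1,0)$ in the plain Algorithm~\ref{alg:pgm}. Let $r_k$ be the length of the coordinate vector of $\uu^{k-1}+\y$. Induction gives $4k+2\le r_k\le4k+3$ and $u_1^k=(1-2/r_k)u_1^{k-1}$. Thus $u_1^k$ has order $k^{-1/2}$, and the error $|x_1^k|$ has order $k^{-3/2}$. Proposition~\ref{prop:plain}(b) therefore does not extend to isotropic TV.

\subsection{Undersampled Reconstruction}

This example shows that Proposition~\ref{prop:main}(b) fails without the correction. Consider anisotropic TV, let $\A$ be the orthogonal projector onto the span of $(1,1)$, and let $\y=(2,2)\in\partial h(\bm0)$. Since $f(\x)-f(\bm0)=\frac12\|\A\x\|^2+h(\x)-\ip{\y}{\x}$, the minimizers are the constant images. The error of an iterate in our plane is thus its norm.

Run the plain Algorithm~\ref{alg:pgm} with $\gamma=1$, $\x^0=(10,-10)$, and $\uu^0=\bm0$. With $\nu_k=(x_1^k-x_2^k)/2$ and $\av^k=\uu^k-(2,2)$, the iteration is
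\[
\av^k=\big(T(a_1^{k-1}+\nu_{k-1}),\,T(a_2^{k-1}-\nu_{k-1})\big),\qquad \x^k=\av^k-\av^{k-1},
\]
where $T(\sigma)$ equals $\sigma$ for $\sigma\ge0$, $\sigma/2$ on $[-8,0]$, and $\sigma+4$ for $\sigma\le-8$. The sum $a_1^k+a_2^k$ is nondecreasing and equals $4$ at $k=2$.

Suppose that $\sum_k\|\x^k\|<\infty$. Then $\av^k$ converges to a nonnegative, nonzero limit. By symmetry of the recursion, assume that its second coordinate is positive. For large $k$, the sequence $\nu_k$ is then nondecreasing with limit zero, so $\nu_k\le0$.

If $a_1^k<0$ for one sufficiently large $k$, it stays negative, and $(a_1,\nu)$ evolves by the map $(a,\nu)\mapsto((a+\nu)/2,(3\nu-a)/4)$. This map has nonreal eigenvalues, which forces a change of sign. Hence $\av^k\ge\bm0$ for all large $k$, so that $\nu_k$ is eventually constant and therefore zero. But $\av^k\ge\bm0$ and $\nu_k=0$ imply $\nu_{k-1}=0$ and $\av^{k-1}=\av^k$. By induction $\nu_0=0$, which is false. The errors are therefore not summable.

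\subsection{Discussion}

In the last example the accumulator drifts through a region where the shrinkage is saturated and does not react to a small error. The quantity $\ip{\cc}{\w}$ in~\eqref{eq:corr} is the duality gap of the exact proximal problem, so the correction detects this error at once.

The results have several limitations. The constants in the linear rates depend on the problem and the initial state, and we claim no linear rate for isotropic TV. We do not analyze momentum, although the accelerated method of~\cite{CSWK} can supply the initial state. The analysis assumes exact arithmetic, and the linear growth of $\uu^k$ can be expected to cost about $\log_2k$ bits in floating point. We have not run experiments on imaging data.

\section{Conclusion}

The closed-form approximation of the TV proximal operator is sufficient for exact TV reconstruction at a fixed step size. Shifting it by the sum of its past outputs removes the bias at the cost of one stored image. With one more closed-form step, PGM and ADMM converge under their usual assumptions, and linearly on polyhedral problems, without sub-iterations or a dual field. The same conclusions hold for cycle spinning and for proximal averages of norms.

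\section{Appendix}\label{sec:appendix}

We write $\lesssim$ for an inequality up to a constant independent of $k$. The facts about polyhedra that we need are collected in Lemma~\ref{lem:poly} at the end.

The function $\tau h$ is the support function of the compact convex set $\mathcal C=\tau\W^\T B$. For $\s\in\mathcal C$, define
\[
\varphi(\x,\s)=\tau h(\x)-\ip{\s}{\x}\ge0 .
\]
It vanishes exactly when $\s\in\tau\partial h(\x)$. Put $\delta=\tau^2\rho^2/2$ and
\begin{equation}\label{eq:hhat}
\hh(\uu)=\max_{\p\in\tau B}\Big\{\ip{\W^\T\p}{\uu}-\tfrac12\|\p\|^2+\tfrac12\|\W^\T\p\|^2\Big\}.
\end{equation}
This function is finite and convex. Since $\|\W^\T\p\|\le\|\p\|$, the maximand is concave in $\p$, and
\begin{equation}\label{eq:sandwich}
\tau h-\delta\le\hh\le\tau h .
\end{equation}

Given $\z$, let $\p=\Pi_{\tau B}(\W\z)$ and $\uu=\z-\W^\T\p=\Sc_\tau(\z)$. The gradient of the maximand at $\p$ is $\W\z-\p$, which is normal to $\tau B$ at $\p$. So $\p$ attains the maximum and $\z-\uu\in\partial\hh(\uu)$. This recovers the known fact that $\Sc_\tau=\prox_{\hh}$~\cite{CSWK,Combettes}. The graph of $\partial\hh$ is therefore $\{(\Sc_\tau(\z),\z-\Sc_\tau(\z)):\z\in\R^n\}$, and all subgradients of $\hh$ lie in $\mathcal C$. In particular,
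\begin{equation}\label{eq:sk}
\s^k=\z^k-\w^k\in\partial\hh(\uu^k)\subset\mathcal C\qquad(k\ge1).
\end{equation}

\section*{Proof of Proposition~\ref{prop:tele}}

\begin{proof}
By~\eqref{eq:sk} and $\w^j=\uu^j-\uu^{j-1}$, we have $\ip{\s^j}{\w^j}\ge\hh(\uu^j)-\hh(\uu^{j-1})$. Hence
\begin{equation}\label{eq:tele}
\ip{\s^j}{\w^j-\x}\ge\hh(\uu^j)-\hh(\uu^{j-1})-\tau h(\x)+\varphi(\x,\s^j).
\end{equation}
Sum over $j$ and drop $\varphi\ge0$. By~\eqref{eq:sandwich}, $\hh(\bm0)\le0$ and $\hh(\uu^k)\ge k\tau h(\uu^k/k)-\delta$, which gives the claim.
\end{proof}

\section*{Proof of Proposition~\ref{prop:mean}}

\begin{proof}
We first derive an inequality that holds for both algorithms, both variants, and any initial state. Let $\vv^k=\x^{k-1}$ for PGM and $\vv^k=\prox_{\gamma g}(\x^{k-1}-\s^{k-1})$ for ADMM. In both cases
\begin{equation}\label{eq:common}
\bb^k:=\x^{k-1}-\z^k\in\gamma\partial g(\vv^k),\qquad \w^k=\x^{k-1}-(\bb^k+\s^k).
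\end{equation}

Let $\epsilon_k=\varphi(\w^k,\s^k)$. In the corrected variant, $\ip{\cc^k}{\w^k}=\epsilon_k$ and $\ip{\cc^k}{\x}\le\varphi(\x,\s^k)$ for all $\x$. Moreover, $0\le t_k\le\frac12$ and $t_k\|\cc^k\|^2\le\epsilon_k/2$. Expanding the square gives
\begin{equation}\label{eq:fw}
\tfrac12\|\x^k-\x\|^2\le\tfrac12\|\w^k-\x\|^2-\tfrac34t_k\epsilon_k+\tfrac12\varphi(\x,\s^k),\qquad
\|\x^k-\w^k\|^2\le\tfrac12t_k\epsilon_k .
\end{equation}
These bounds also hold in the plain variant, where $t_k=0$. By~\eqref{eq:common},
\[
\tfrac12\|\x^{k-1}-\x\|^2=\tfrac12\|\w^k-\x\|^2+\ip{\bb^k+\s^k}{\w^k-\x}+\tfrac12\|\bb^k+\s^k\|^2 .
\]
We insert~\eqref{eq:tele} and~\eqref{eq:fw}. The term $\varphi(\x,\s^k)$ gained in the former pays for the one lost in the latter, and we obtain
\begin{multline}\label{eq:master}
\tfrac12\|\x^k-\x\|^2+\hh(\uu^k)+\ip{\bb^k}{\w^k-\x}+\tfrac12\|\bb^k+\s^k\|^2+\tfrac34t_k\epsilon_k+\tfrac12\varphi(\x,\s^k)\\
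\le\tfrac12\|\x^{k-1}-\x\|^2+\hh(\uu^{k-1})+\tau h(\x).
\end{multline}

For PGM with $\gamma\le1/L$, convexity and the descent lemma give
\[
\ip{\bb^k}{\w^k-\x^*}+\tfrac12\|\bb^k+\s^k\|^2\ge\gamma\big(g(\w^k)-g(\x^*)\big).
\]
Summing~\eqref{eq:master} with $\x=\x^*$ yields
\[
\gamma\sum_{j\le k}g(\w^j)+\hh(\uu^k)\le k\gamma f(\x^*)+\tfrac12\|\x^0-\x^*\|^2 .
\]
Jensen's inequality and~\eqref{eq:sandwich} finish this case.

For ADMM, $\w^k-\vv^k=\s^{k-1}-\s^k$. Hence, for every $\s\in\R^n$,
\begin{equation}\label{eq:admm}
\ip{\bb^k+\s}{\w^k-\vv^k}+\tfrac12\|\bb^k+\s^k\|^2
=\tfrac12\|\bb^k+\s^{k-1}\|^2+\tfrac12\|\s^k-\s\|^2-\tfrac12\|\s^{k-1}-\s\|^2 .
\end{equation}
Use this with $\s=\bm0$, together with $\ip{\bb^k}{\vv^k-\x^*}\ge\gamma(g(\vv^k)-g(\x^*))$. Summing~\eqref{eq:master} gives
\[
\gamma\sum_{j\le k}g(\vv^j)+\hh(\uu^k)+\tfrac12\|\s^k\|^2\le k\gamma f(\x^*)+\tfrac12\|\x^0-\x^*\|^2 .
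\]
Since $\frac12\|\W^\T\p\|^2+\frac12\|\s^k\|^2\ge\ip{\W^\T\p}{\s^k}$, formula~\eqref{eq:hhat} shows that $\hh(\uu^k)+\frac12\|\s^k\|^2\ge\tau h(\uu^k+\s^k)-\delta$. Finally, $\sum_{j\le k}\vv^j=\uu^k+\s^k$, and Jensen's inequality applies again.
\end{proof}

\section*{Proof of Proposition~\ref{prop:main}}

\begin{proof}
\textbf{A Lyapunov function.} This step applies to both variants. Let $X$ be the set of minimizers, and for $\x^*\in X$ let
\[
Q=\tau\partial h(\x^*)\cap\big(-\gamma\partial g(\x^*)\big).
\]
This set is nonempty because $h$ is finite. It does not depend on $\x^*$, because at any other minimizer both subgradient inequalities must be equalities. For $\s^*\in Q$ we thus have
\begin{equation}\label{eq:KY}
X=K\cap Y,\qquad K=\{\x:\varphi(\x,\s^*)=0\},\qquad Y=\{\x:-\s^*\in\gamma\partial g(\x)\}.
\end{equation}
By~\eqref{eq:sandwich}, the convex conjugate satisfies $0\le\hh^*(\s^*)\le\delta$. Hence
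\begin{equation}\label{eq:Psi}
\Psi_{\s^*}(\uu):=\hh(\uu)+\hh^*(\s^*)-\ip{\s^*}{\uu}
\quad\text{satisfies}\quad \inf\Psi_{\s^*}=0,\quad \Psi_{\s^*}\ge\varphi(\cdot,\s^*)-\delta .
\end{equation}
Define
\[
V_k=V_k(\x^*,\s^*)=\tfrac12\|\x^k-\x^*\|^2+\Psi_{\s^*}(\uu^k)+
\begin{cases}0&\text{for PGM},\\ \tfrac12\|\s^k-\s^*\|^2&\text{for ADMM},\end{cases}
\]
and let $\mu_k=\ip{\bb^k+\s^*}{\vv^k-\x^*}$, which is nonnegative by monotonicity of $\partial g$.

Since $\tau h(\x^*)=\ip{\s^*}{\x^*}$,
\[
\hh(\uu^k)-\hh(\uu^{k-1})-\tau h(\x^*)=\Psi_{\s^*}(\uu^k)-\Psi_{\s^*}(\uu^{k-1})+\ip{\s^*}{\w^k-\x^*}.
\]
After substituting this into~\eqref{eq:master} with $\x=\x^*$, it remains to estimate
\[
E_k=\mu_k+\ip{\bb^k+\s^*}{\w^k-\vv^k}+\tfrac12\|\bb^k+\s^k\|^2 .
\]
For ADMM, put $\rr^k=\bb^k+\s^{k-1}=\x^{k-1}-\vv^k$ and $\kappa=1$, and apply~\eqref{eq:admm} with $\s=\s^*$. For PGM, put $\rr^k=\bb^k+\s^k=\vv^k-\w^k$ and $\kappa=1-\sqrt{\gamma L/2}>0$. Cocoercivity of $\nabla g$ gives $\|\bb^k+\s^*\|^2\le\gamma L\mu_k$, and so
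\[
E_k\ge\mu_k-\sqrt{\gamma L\mu_k}\,\|\rr^k\|+\tfrac12\|\rr^k\|^2\ge\kappa\big(\mu_k+\tfrac12\|\rr^k\|^2\big).
\]
In both cases,
\begin{equation}\label{eq:lyap}
V_k+\kappa\big(\mu_k+\tfrac12\|\rr^k\|^2\big)+\tfrac34t_k\epsilon_k+\tfrac12\varphi(\x^*,\s^k)\le V_{k-1}.
\end{equation}

Thus $V_k$ is nonincreasing for every pair in $X\times Q$, the sequences $\x^k$ and $\w^k$ are bounded, and $\Delta_k:=V_{k-1}-V_{k+1}$ is summable. From~\eqref{eq:fw} and two consecutive instances of~\eqref{eq:lyap},
\begin{equation}\label{eq:diss}
\|\vv^{k+1}-\x^k\|^2+\|\bb^{k+1}+\s^k\|^2+\|\x^k-\w^k\|^2+\mu_{k+1}+\varphi(\x^*,\s^k)+t_k\epsilon_k\lesssim\Delta_k .
\end{equation}
Indeed, for ADMM the first two terms both equal $\|\rr^{k+1}\|^2$. For PGM the first vanishes, and $\|\bb^{k+1}+\s^k\|\le\|\rr^k\|+\|\bb^k+\s^*\|+\|\bb^{k+1}+\s^*\|$.

Finally, subtracting the convergent sequences $V_k(\x',\s^*)$ and $V_k(\x'',\s^*)$ shows that
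\begin{equation}\label{eq:opial}
\ip{\x^k}{\x'-\x''}\ \text{converges for all }\x',\x''\in X .
\end{equation}

\textbf{Proof of Part (a).} The vectors $\cc^k\in\mathcal C-\mathcal C$ and the numbers $\epsilon_k=\ip{\cc^k}{\w^k}$ are bounded. By the choice of $t_k$ in~\eqref{eq:corr},
\begin{equation}\label{eq:gap}
\epsilon_k^2\lesssim t_k\epsilon_k\lesssim\Delta_k\to0 .
\end{equation}
Let $(\x',\s')$ be a cluster point of the bounded sequence $(\x^k,\s^k)$. By~\eqref{eq:diss} and~\eqref{eq:gap}, $\varphi(\x',\s')=0$. By~\eqref{eq:diss} and closedness of the graph of $\partial g$, $-\s'\in\gamma\partial g(\x')$. Hence $(\x',\s')\in X\times Q$.

If $\x'$ and $\x''$ are cluster points of $\x^k$, then~\eqref{eq:opial} gives $\ip{\x'}{\x'-\x''}=\ip{\x''}{\x'-\x''}$, so $\x'=\x''$.

\textbf{Proof of Part (b).} Projection onto a polytope is piecewise affine, so the graph of $\partial\hh$ is a finite union of polyhedra. The same holds for $\partial g$ when $g$ is PLQ~\cite[Proposition~12.30]{RW}, and a convex finite union of polyhedra is a polyhedron. When $g=\ell\circ\A$, the set $\partial g(\x^*)$ is a point and $Y=\{\x:\A\x=\A\x^*\}$. In either case $K$, $Y$, $\partial h(\x^*)$, $\partial g(\x^*)$, and $Q$ are polyhedra.

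We will use the following consequence of~\eqref{eq:sk}. If $\s'\in\partial\hh(\uu')$, then
\begin{equation}\label{eq:breg}
\Psi_{\s'}(\uu^k)=\hh(\uu^k)-\hh(\uu')-\ip{\s'}{\uu^k-\uu'}\le\ip{\s^k-\s'}{\uu^k-\uu'}.
\end{equation}

\emph{Step 1: the Lyapunov function tends to zero.} Choose $(\x^*,\s^*)$ to be a cluster point of $(\x^k,\s^k)$. Apply Lemma~\ref{lem:poly}(b) to the graph of $\partial\hh$ and the set $\{\s^*\}$. With~\eqref{eq:breg}, it gives
\begin{equation}\label{eq:psibound}
\Psi_{\s^*}(\uu^k)\lesssim\|\s^k-\s^*\|^2\quad\text{whenever $\s^k$ is close enough to $\s^*$.}
\end{equation}
So $V_k\to0$ along a subsequence, and hence along the whole sequence. Moreover, $\s^k\to\s^*$. For ADMM this follows from $V_k\to0$, and for PGM from~\eqref{eq:diss} and $\bb^{k+1}=\gamma\nabla g(\x^k)\to-\s^*$. From now on $k$ is large, and
\[
d_k=\dist(\x^k,X)+\dist(\s^k,Q).
\]

\emph{Step 2: $V_k\lesssim d_k^2$.} Let $\x'$ be the projection of $\x^k$ onto $X$. Lemma~\ref{lem:poly}(b), now applied with the set $Q$, gives $\uu'$ and $\s'\in Q\cap\partial\hh(\uu')$ such that $\|\uu^k-\uu'\|+\|\s^k-\s'\|\lesssim d_k$. By~\eqref{eq:breg} and~\eqref{eq:lyap},
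\[
V_j(\x',\s')\le V_k(\x',\s')\lesssim d_k^2\qquad(j\ge k).
\]
Letting $j\to\infty$ gives $\|\x^*-\x'\|\lesssim d_k$ and, for ADMM, $\|\s^*-\s'\|\lesssim d_k$. For PGM the set $Q$ is a point, so $\s'=\s^*$. Together with~\eqref{eq:psibound}, this yields
\begin{equation}\label{eq:step2}
\|\x^k-\x^*\|+\|\s^k-\s^*\|\lesssim d_k,\qquad V_k\lesssim d_k^2 .
\end{equation}

\emph{Step 3: $d_k^2\lesssim\Delta_k$.} We first claim that
\begin{equation}\label{eq:ggrowth}
\dist(\vv^k,Y)^2+\dist\big(\bb^k,\gamma\partial g(\x^*)\big)^2\lesssim\mu_k .
\end{equation}
For $g=\ell\circ\A$, this follows from strong convexity of $\ell$ and cocoercivity of $\nabla g$. For PLQ $g$, write $G=\gamma g$. The Fenchel equality $G(\vv^k)+G^*(\bb^k)=\ip{\bb^k}{\vv^k}$ gives
\[
\mu_k=\big[G(\vv^k)-G(\x^*)+\ip{\s^*}{\vv^k-\x^*}\big]+\big[G^*(\bb^k)+G(\x^*)-\ip{\bb^k}{\x^*}\big].
\]
The brackets are nonnegative convex functions of $\vv^k$ and $\bb^k$, with zero sets $Y$ and $\partial G(\x^*)$. Since $\mu_k\to0$, Lemma~\ref{lem:poly}(c) gives~\eqref{eq:ggrowth}.

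Since $\mathcal C$ is a polytope, Lemma~\ref{lem:poly}(a) gives
\[
\dist\big(\s^k,\tau\partial h(\x^*)\big)\lesssim\varphi(\x^*,\s^k),\qquad \dist(\w^k,K)\lesssim\varphi(\w^k,\s^*).
\]
Because $\ip{\s^k-\s^*}{\x^*}\le0$, we also have
\[
\varphi(\w^k,\s^*)=\epsilon_k+\ip{\s^k-\s^*}{\w^k}\le\epsilon_k+\|\s^k-\s^*\|\,\|\w^k-\x^*\|.
\]
Now apply Lemma~\ref{lem:poly}(a) to the intersections that define $X$ and $Q$. Using~\eqref{eq:diss}, \eqref{eq:gap}, \eqref{eq:step2}, and~\eqref{eq:ggrowth} at index $k+1$, we get
\[
d_k\lesssim\sqrt{\Delta_k}+d_k\|\w^k-\x^*\|.
\]
Since $\w^k\to\x^*$, the last term can be absorbed into the left side.

Steps 2 and 3 give a constant $C_1$ such that $V_{k+1}\le V_k\le C_1(V_{k-1}-V_{k+1})$ for large $k$. Hence $V_{k+1}\le\frac{C_1}{1+C_1}V_{k-1}$, and $\|\x^k-\x^*\|^2\le2V_k$ decays geometrically.
\end{proof}

\section*{Proof of Proposition~\ref{prop:plain}}

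\begin{proof}
We use~\eqref{eq:KY}--\eqref{eq:opial}, which hold for the plain variant. Here $\x^k=\uu^k-\uu^{k-1}$, the set $Q=\{\s^*\}$ is a point, and $Y=\{\x:\A\x=\A\x^*\}$. Write $\Psi=\Psi_{\s^*}$. We have $\mu_k=\gamma\|\A(\vv^k-\x^*)\|^2$ and $\bb^k+\s^*=\gamma\A^\T\A(\vv^k-\x^*)$, so~\eqref{eq:diss} implies
\begin{equation}\label{eq:l2}
\|\A(\x^k-\x^*)\|^2+\|\s^k-\s^*\|^2+\|\bb^{k+1}+\s^*\|^2\lesssim\Delta_k .
\end{equation}
These terms are summable. By~\eqref{eq:common}, so is $\|\x^{k+1}-\x^k\|^2$.

\textbf{Proof of Part (a).} The bound~\eqref{eq:gap} is no longer available. We show instead that $\uu^k$ stays within $O(\sqrt k)$ of $kX$, and that this leaves no room for persistent oscillation.

\emph{Step 1: confinement.} Write $\s^*=\tau\sum_i\Hm_i^\T\p_i$ with $\|\p_i\|\le1$. Then
\[
\varphi(\uu,\s^*)=\tau\sum_i\big(\|\Hm_i\uu\|-\ip{\p_i}{\Hm_i\uu}\big).
\]
Let $R_i$ be the ray spanned by $\p_i$ if $\|\p_i\|=1$, and let $R_i=\{\bm0\}$ otherwise. Then $K=\{\uu:\Hm_i\uu\in R_i\text{ for all }i\}$ is a polyhedral cone, even for isotropic TV. For every vector $\av$,
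\[
\dist(\av,R_i)^2\lesssim\|\av\|\big(\|\av\|-\ip{\p_i}{\av}\big).
\]
If $\|\p_i\|=1$, this follows by comparing $\av$ with $\|\av\|\p_i$. Otherwise it follows from $\|\av\|-\ip{\p_i}{\av}\ge(1-\|\p_i\|)\|\av\|$. Lemma~\ref{lem:poly}(a) now gives $\dist(\uu,K)^2\lesssim\|\uu\|\,\varphi(\uu,\s^*)$ for all $\uu$.

Since $\x^k$ is bounded, $\|\uu^k\|=O(k)$. By~\eqref{eq:Psi}, $\varphi(\uu^k,\s^*)\le V_0+\delta$. Therefore
\begin{equation}\label{eq:tube}
\dist(\uu^k,K)=O(\sqrt k).
\end{equation}
By~\eqref{eq:l2} and the Cauchy--Schwarz inequality, $\|\A(\uu^k-k\x^*)\|=O(\sqrt k)$. Applying Lemma~\ref{lem:poly}(a) to $X=K\cap Y$ gives $\dist(\uu^k/k,X)=O(k^{-1/2})$.

\emph{Step 2: the limit.} Let $\Pm$ be the orthogonal projector onto the span of $X-X$. By~\eqref{eq:opial}, $\Pm\x^k$ converges, and $\Pm\uu^k/k$ has the same limit. The map $\I-\Pm$ is constant on $X$. Hence $\uu^k/k$ converges to a point of $X$, which we now take as $\x^*$. Then $\Pm(\x^k-\x^*)\to\bm0$, and
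\[
\av^k:=(\I-\Pm)(\uu^k-k\x^*)=O(\sqrt k),\qquad \e^k:=\av^k-\av^{k-1}=(\I-\Pm)(\x^k-\x^*).
\]

\emph{Step 3: the averages of $V_k$ vanish.} Summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{k=N+1}^{2N}\|\e^k\|^2
&=\ip{\e^{2N}}{\av^{2N}}-\ip{\e^{N+1}}{\av^N}-\sum_{k=N+1}^{2N-1}\ip{\e^{k+1}-\e^k}{\av^k}\\
&\le O(\sqrt N)+O(N)\Big(\sum_{k>N}\|\x^{k+1}-\x^k\|^2\Big)^{1/2}=o(N).
\end{align*}
Thus the average of $\|\x^k-\x^*\|^2$ over $N<k\le2N$ tends to zero.

Every subgradient of $\Psi$ has the form $\s-\s^*$ with $\s\in\mathcal C$, and $\ip{\s-\s^*}{\x}\le\varphi(\x,\s^*)=0$ for $\x\in K$. So $\Psi$ is nonincreasing along directions in $K$. For any fixed $\uu$, convexity and~\eqref{eq:tube} then give
\begin{align*}
\Psi(\uu^k)&\le\Psi(\uu+\Pi_K\uu^k)+\ip{\s^k-\s^*}{\uu^k-\Pi_K\uu^k-\uu}\\
&\le\Psi(\uu)+O(\sqrt k)\,\|\s^k-\s^*\|.
\end{align*}
The average of the last term over $N<k\le2N$ is at most a constant times $(\sum_{k>N}\|\s^k-\s^*\|^2)^{1/2}$, which tends to zero. Since $\uu$ is arbitrary and $\inf\Psi=0$, the average of $\Psi(\uu^k)$ tends to zero. Also $\s^k\to\s^*$, so the average of $V_k$ tends to zero. As $V_k$ is monotone, $V_k\to0$ and $\x^k\to\x^*$.

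\textbf{Proof of Part (b).} Let $M=\{\uu:\s^*\in\partial\hh(\uu)\}$. Since $\s^k\to\s^*$, Lemma~\ref{lem:poly}(b) and~\eqref{eq:breg} show that $M$ is nonempty and that, for large $k$,
\[
\dist(\uu^k,M)\lesssim\|\s^k-\s^*\|,\qquad\Psi(\uu^k)\lesssim\|\s^k-\s^*\|^2 .
\]
For $\uu\in M$, formula~\eqref{eq:STV} gives $\s^*=\tau\D^\T\p$ with $\p=\Pi(\D(\uu+\s^*)/(4d\tau))$. If $\uu'\in M$ gives $\p'$, then $\ip{\p-\p'}{\D(\uu-\uu')}=0$, so $\p=\p'$ by firm nonexpansiveness of $\Pi$.

Let $J=\{j:|p_j|<1\}$, and let $\D_J$ consist of the corresponding rows of $\D$. Then $\D_J\uu$ is constant on $M$. Also $\D_J\x^*=\bm0$, because $\varphi(\x^*,\s^*)=0$. Hence
\[
\|\D_J(\x^k-\x^*)\|=\|\D_J(\uu^k-\uu^{k-1})\|\lesssim\|\s^k-\s^*\|+\|\s^{k-1}-\s^*\|.
\]
Suppose that
\begin{equation}\label{eq:inj}
\ker\A\cap\ker\D_J=\{\bm0\}.
\end{equation}
Then~\eqref{eq:l2} gives $V_{k+1}\le V_k\lesssim\Delta_k+\Delta_{k-1}\le2(V_{k-2}-V_{k+1})$, and the convergence is linear. This covers injective $\A$.

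For the generic statement we use a general position argument in the spirit of~\cite{AT}. For each $J$, fix a matrix $\Z$ whose $r$ columns are a basis of $\ker\D_J$. The vector $\Z^\T\s^*/\tau=\Z^\T\D^\T\p$ depends only on $J$ and on the signs $p_j$ for $j\notin J$. It therefore lies in a finite set $F_J$ that does not depend on $\A$, $\y$, $\lambda$, or $\gamma$. For almost every $\A$, the following hold for all $J$: the matrix $\A\Z$ has full rank, and if $r>m$, its row space contains no nonzero element of $F_J$.

Fix such an $\A$. If $r\le m$, then~\eqref{eq:inj} holds. Suppose that $r>m$, and write $\s^*=\A^\T\bm\zeta$ with $\bm\zeta=\gamma(\y-\A\x^*)$. Then $(\A\Z)^\T\bm\zeta\in\tau F_J$ must vanish, so $\bm\zeta=\bm0$ and $\s^*=\bm0$. In that case $\bm0\in M$, so $\p=\bm0$ and $\ker\D_J$ consists of the constant images. This gives $r=1\le m$, a contradiction.
\end{proof}

The following facts are standard~\cite{Hoffman,Robinson}.

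\begin{lemma}\label{lem:poly}
\begin{enumerate}[label=(\alph*)]
\item The distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times its largest violation. In particular, if two polyhedra $P_1$ and $P_2$ meet, then $\dist(\cdot,P_1\cap P_2)\lesssim\dist(\cdot,P_1)+\dist(\cdot,P_2)$.
\item Let $\Gamma\subset\R^n\times\R^n$ be a finite union of polyhedra, and let $P\subset\R^n$ be a nonempty polyhedron. There are $\epsilon,C>0$ such that every $(\uu,\s)\in\Gamma$ with $\dist(\s,P)\le\epsilon$ lies within $C\,\dist(\s,P)$ of a pair $(\uu',\s')\in\Gamma$ with $\s'\in P$.
\item Let $F$ be closed and convex with minimum value $0$ attained, and let the graph of $\partial F$ be a finite union of polyhedra. Then $\dist(\x,\arg\min F)^2\lesssim F(\x)$ whenever $F(\x)$ is small enough.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Hoffman's theorem~\cite{Hoffman}.

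For (b), consider one polyhedron of the union. If it meets $\R^n\times P$, apply (a). Otherwise the two polyhedra are at positive distance, and we choose $\epsilon$ smaller than this distance.

For (c), let $\x'=\prox_F(\x)$ and $\s=\x-\x'\in\partial F(\x')$. Then $F(\x)\ge F(\x')+\|\s\|^2\ge\|\s\|^2$. By (b) with $P=\{\bm0\}$, the point $\x'$ is within $C\|\s\|$ of a minimizer. Hence $\dist(\x,\arg\min F)\le(1+C)\sqrt{F(\x)}$.
\end{proof}

\end{document}
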